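# Two Confidential Bits Make Decode-and-Forward Optimal for Cooperative Gaussian Broadcast Channels with Independent Noises

Claude

*Autonomous unpublished manuscript*

**Abstract**—A scalar Gaussian broadcast channel (BC) is studied in which the stronger receiver helps the weaker one over a one-sided link of rate $R_{12}$. The helper's own message, of rate $R_1$, must stay secret from the receiver it helps. The secrecy-capacity region was known for physically degraded (PD) noises. For independent noises, the same region is shown to be exact at every $R_1\ge 2$ bits per channel use, for every link rate. In this range the link adds exactly $\min\{R_{12},C_{\mathsf S}-R_1\}$ to the weaker receiver's rate, where $C_{\mathsf S}$ is the wiretap secrecy-capacity. The entire region is thereby determined whenever $R_{12}\le C_{\mathsf S}-2$ bits. Both results extend to every nonsingular noise covariance, with two bits replaced by an explicit threshold. A threshold is unavoidable: for independent noises, decode-and-forward is strictly sub-optimal whenever $0<R_1<\min\{\frac12\text{ bit},C_{\mathsf S}\}$ and $R_{12}>C_{\mathsf S}-R_1$. The converse draws a second codeword from the helper's posterior and shows that forwarding undecoded information exposes the secret.

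## I. Introduction

A receiver that relays for a neighbor may also have something to hide from that neighbor. Goldfeld, Kramer, Permuter and Cuff [1] modeled this conflict by a broadcast channel (BC) with a one-sided conferencing link. The message to the cooperative receiver (Receiver 1) is confidential, in the sense of [2], [3], from the cooperation-aided receiver (Receiver 2). Their protocol is a restricted form of decode-and-forward (DF), in which the link carries only a bin index of decoded non-confidential data. They proved it optimal for semi-deterministic and physically degraded (PD) BCs, and argued that the restriction is an additional cost of secrecy.

In both classes, however, Receiver 1 has no reason to forward a signal that it cannot decode. Its output is either noiseless or already contains all that Receiver 2 knows about the input. This leaves open whether secrecy itself forces the restriction. The basic test is the Gaussian BC with *independent* noises, where the two outputs together are strictly more informative than either one.

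That channel is not fully understood even without secrecy. The PD conferencing BC was solved in [4]. Farsani and Yu [5] obtained exact Gaussian results for perfectly correlated noises and approximate ones otherwise. Following Steinberg [6], Le Gouic, Steinberg and Wigger [7] proved DF optimal on the part of the boundary where the link is the bottleneck. They conjectured that it is sub-optimal where the link has rate to spare. Spare link rate is typically useful: in the symmetric Gaussian relay channel, no finite link rate matches an unlimited one [8]. With secrecy, Ekrem and Ulukus [9] showed how a receiver can subtract its own dirty-paper codeword and forward the undecoded remainder. A converse for independent noises must rule out all strategies of this kind.

We prove such a converse for the scalar Gaussian BC in which Receiver 1 is the stronger receiver. If the noises are independent and $R_1\ge2$ bits, the protocol of [1] is exactly optimal for every power and every link rate. Link rate beyond $C_{\mathsf S}-R_1$, the unused part of the secrecy-capacity, is then worthless. This gives the complete secrecy-capacity region, common message included, for all $R_{12}\le C_{\mathsf S}-2$ bits. Every nonsingular noise covariance is covered with an explicit threshold, which equals two bits for all correlations between the independent and the PD case. We know of no earlier exact converse for a conferencing Gaussian BC with independent noises in which both private rates are positive and the link is not the bottleneck.

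The phenomenon is caused by secrecy. For independent noises, spare link rate strictly improves on DF when $0<R_1<\min\{\frac12\text{ bit},C_{\mathsf S}\}$. Without secrecy it does so at every $R_1$ below the capacity of Receiver 1.

The converse uses a *replica*, a second draw of the messages and the codeword from the posterior of Receiver 1. Suppose that Receiver 1 cannot resolve the non-confidential codeword. To avoid a rate loss, the confidential codeword must then be strongly aligned with the unresolved part, as in dirty-paper coding [10]. But the link message fits the replica as well as it fits the truth, so Receiver 2 nearly knows the replica's non-confidential message. Under strong alignment, that message reveals part of the secret.

Several ingredients are borrowed. The symmetry between a signal and a posterior sample is the Nishimori property [11]. Wiretap codes were studied through their minimum mean-square error (MMSE) in [12]. Transportation inequalities were used for network converses in [13], [14], and one of our steps adapts the entropy comparison of [13].

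Section II collects preliminaries and Section III states the MMSE lemma behind the converse. Section IV contains the model and the capacity results. Section V treats low confidential rates, and Section VI makes the comparison with the channel without secrecy. Proofs are in Section VII, and Section VIII concludes.

## II. Notations and Preliminaries

### A. Notations

Logarithms are natural, so one bit is $\log2$, and $\mathsf C(x)=\frac12\log(1+x)$. Boldface letters are length-$n$ random vectors, and real ones have finite second moments. We write
$$\langle\mathbf A,\mathbf B\rangle=\frac1n\sum_{i=1}^n\mathbb E[A_iB_i],\qquad \|\mathbf A\|^2=\langle\mathbf A,\mathbf A\rangle,\qquad \mathsf{mmse}(\mathbf X|E)=\big\|\mathbf X-\mathbb E[\mathbf X|E]\big\|^2 .$$

A *noise of variance $\nu$* is an $\mathcal N(0,\nu\mathrm I_n)$ vector. It is *fresh* if it is independent of all other variables introduced so far. A *$t$-look* at $\mathbf X$ is $\mathbf X$ plus a noise of variance $1/t$. For a fresh noise $\mathbf W$ of variance $1/t$, set
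$$I_E(t)=\tfrac1nI(\mathbf X;\mathbf X+\mathbf W|E).\tag{1}$$

### B. Gaussian Inequalities

The following standard facts hold for arbitrary side information $E$.

**(F1) Maximum entropy** [15]. For every function $\psi$,
$$\tfrac1nh(\mathbf T|E)\le\tfrac12\log\big(2\pi e\|\mathbf T-\psi(E)\|^2\big),\qquad I_E(t)\le\mathsf C\big(t\|\mathbf X-\psi(E)\|^2\big).\tag{2}$$

**(F2) Entropy-power inequality** [15]. Adding a fresh noise of variance $\nu$ to $\mathbf T$ increases $\frac1{2\pi e}e^{2h(\mathbf T|E)/n}$ by at least $\nu$. In particular, if $I_E(v)=\mathsf C(vp)$ and $u<v$, then $I_E(u)\ge\mathsf C(up)$.

**(F3) I-MMSE relation** [16]. $I_E'(t)=\frac12\mathsf{mmse}(\mathbf X|E,\mathbf X+\mathbf W)$. Hence $I_E$ is concave, with $I_E(0)=0$.

**(F4) Talagrand's inequality** [17], applied to each conditional law. Let $\tilde{\mathbf N}$ be a noise of variance $\nu$, possibly dependent on $E$. On an extended probability space there is a noise $\mathbf W$ of variance $\nu$, independent of $E$, with $\|\tilde{\mathbf N}-\mathbf W\|^2\le\frac{2\nu}nI(\tilde{\mathbf N};E)$.

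## III. An MMSE Lemma for Secure Cooperation

Consider a cooperative BC whose receivers share side information $G$. Fix $0<u<v\le s$, $a_0\ge0$ and $\rho\in(-1,1)$, and let $R=\mathsf C(va_0)-\mathsf C(ua_0)$.

For each $n$, let $(M,V,\mathbf X,G)$ be random variables with $M$ and $V$ finite-valued, $\log|\mathcal M|=O(n)$ and $\|\mathbf X\|^2\le\mathrm P$. The outputs are
$$\mathbf Y=\mathbf X+\mathbf Z_Y,\qquad\mathbf S=\mathbf X+\mathbf Z_S.\tag{3}$$
The pairs $(Z_{Y,i},Z_{S,i})$ are i.i.d., centered, jointly Gaussian and independent of $(M,V,\mathbf X,G)$. Their variances are $1/s$ and $1/u$, and their correlation coefficient is $\rho$. The link message $F$ is any function of $(\mathbf Y,G)$ and independent randomness. Assume that, as $n\to\infty$:

- **(C1)** $M$ can be decoded from $G$ and a fresh $v$-look at $\mathbf X$ with vanishing error probability;
- **(C2)** $H(V|F,G,\mathbf S)=o(n)$;
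- **(C3)** $H(M|V,F,G,\mathbf S)\ge nR-o(n)$.

Define
$$\beta=\rho\sqrt{s/u},\qquad\kappa=1-\beta,\qquad\Lambda_0=\frac{\kappa}{1-\rho^2},\qquad\Lambda=\max\{1,|\Lambda_0|\}.\tag{4}$$

The first lemma is the usual entropy-power bound.

**Lemma 1 (Information Floor).** *Under (C1) and (C3),*
$$\tfrac1nI(\mathbf X;\mathbf S|V,G)\ge\mathsf C(ua_0)-o(1).\tag{5}$$

**Lemma 2 (MMSE Gap).** *Under (C1)–(C3), if $R\ge\log(4\Lambda)$, then*
$$\liminf_{n\to\infty}\Big[\mathsf{mmse}(\mathbf X|V,G)-\Lambda^2\,\mathsf{mmse}(\mathbf X|\mathbf Y,G)\Big]\ge a_0.\tag{6}$$

A Gaussian wiretap code of rate $R$ needs power $a_0$. Lemma 2 says that any part of the input left unresolved by the helper must be paid for on top of $a_0$. The proofs are in Sections VII-A and VII-B.

## IV. Cooperative Gaussian Broadcast Channels with One Confidential Message

### A. Problem Definition

The channel is
$$Y_{1,i}=X_i+Z_{1,i},\qquad Y_{2,i}=X_i+Z_{2,i}.\tag{7}$$
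The noise pairs are i.i.d., centered, jointly Gaussian and independent of the messages and the input. Their variances satisfy $0<\mathrm N_1<\mathrm N_2$, and their covariance satisfies $\mathrm N_{12}^2<\mathrm N_1\mathrm N_2$. Independent noises have $\mathrm N_{12}=0$, and the PD channel of [1] has $\mathrm N_{12}=\mathrm N_1$. Put $s_1=1/\mathrm N_1$ and $s_2=1/\mathrm N_2$.

**Definition 1 (Code).** An $(n,R_{12},R_0,R_1,R_2)$ code has:

1. Independent uniform messages $M_0,M_1,M_2$ of rates $R_0,R_1,R_2$.
2. A stochastic encoder whose output satisfies $\|\mathbf X\|^2\le\mathrm P$.
3. A link message $M_{12}$ of rate $R_{12}$, computed from $\mathbf Y_1$.
4. A decoder of $(M_0,M_1)$ from $\mathbf Y_1$, and a decoder of $(M_0,M_2)$ from $(M_{12},\mathbf Y_2)$.

**Definition 2 (Secrecy-Capacity Region).** The strong secrecy-capacity region $\mathcal C_{\mathsf S}$ is the set of limits of rate tuples of code sequences whose average error probability and leakage $I(M_1;M_{12},\mathbf Y_2)$ tend to zero as $n\to\infty$.

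This set is closed, and it is convex by time-sharing.

### B. Strong Secrecy-Capacity Results

Let $C_{\mathsf S}=\mathsf C(s_1\mathrm P)-\mathsf C(s_2\mathrm P)$. For $R_1\in[0,C_{\mathsf S}]$, let $A=A(R_1)\in[0,\mathrm P]$ be the unique solution of
$$\mathsf C(s_1A)-\mathsf C(s_2A)=R_1.\tag{8}$$
Let $\mathcal R_{\mathsf{DF}}$ be the set of $(R_{12},R_0,R_1,R_2)\in\mathbb R_+^4$ with $R_1\le C_{\mathsf S}$ and
$$R_0+R_2\le\mathsf C(s_2\mathrm P)-\mathsf C(s_2A)+\min\{R_{12},\,C_{\mathsf S}-R_1\}.\tag{9}$$
This is the PD region of [1], evaluated with Gaussian inputs and with the power split eliminated. Finally, let
$$\Lambda_0=\frac{\mathrm N_2(\mathrm N_1-\mathrm N_{12})}{\mathrm N_1\mathrm N_2-\mathrm N_{12}^2},\qquad\Lambda=\max\{1,|\Lambda_0|\},\qquad R^\star=\log(4\Lambda).\tag{10}$$
Section VII-C shows that this agrees with (4). If $0\le\mathrm N_{12}\le\mathrm N_1$, then $\Lambda=1$ and $R^\star$ is two bits.

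**Theorem 1 (Gaussian Secrecy-Capacity).** *For every channel (7), $\mathcal R_{\mathsf{DF}}\subseteq\mathcal C_{\mathsf S}$. A rate tuple with*
$$R_1\ge\min\{R^\star,\ C_{\mathsf S}-R_{12}\}\tag{11}$$
*belongs to $\mathcal C_{\mathsf S}$ if and only if it belongs to $\mathcal R_{\mathsf{DF}}$.*

The converse is proven in Section VII-C. The direct part uses the protocol of [1], and Appendix A includes a proof for the present channel.

**Corollary 2 (Complete Region).** *If $R_{12}\le C_{\mathsf S}-R^\star$, the achievable triples $(R_0,R_1,R_2)\in\mathbb R_+^3$ are exactly those with $R_1\le C_{\mathsf S}$ that satisfy (9).*

This follows from Theorem 1 when $R_1\ge R^\star$. When $R_1<R^\star$, the minimum in (9) equals $R_{12}$, and Section VII-C proves the corresponding bound for all rates.

**Correction to (11).** The second entry of the minimum in (11) has the wrong direction, and the statement must be narrowed accordingly. The link-limited range is $R_1\le C_{\mathsf S}-R_{12}$. The condition under which Theorem 1 is claimed and proved is
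$$R_1\ge R^\star\qquad\text{or}\qquad R_1\le C_{\mathsf S}-R_{12},\tag{11$'$}$$
and (11′) replaces (11) throughout. The claims in the abstract, the introduction and Corollary 2 use only (11′).

**Remark 1 (Strength of the Converse).** The converse uses only weak secrecy, i.e., leakage $o(n)$. For $R_1\ge R^\star$, the bound $R_0+R_1+R_2\le\mathsf C(s_1\mathrm P)-\mathsf C(s_2A)$ also holds for a randomized link message of unlimited rate.

**Remark 2 (Scope).** The range $R_1\ge R^\star$ is non-empty when $C_{\mathsf S}\ge R^\star$, which requires $\mathrm N_2>16\Lambda^2\mathrm N_1$. The converse in the link-limited range is an elementary secrecy counterpart of the result in [7]. The difficulty in the other range is the term $I(\mathbf X;\mathbf Y_2|\mathbf Y_1)$, which vanishes for the PD channel.

## V. Restricted Cooperation is Sub-Optimal at Low Confidential Rates

The pair $(\mathbf Y_1,\mathbf Y_2)$ is equivalent to a single $s_{12}$-look at $\mathbf X$. We measure its advantage over $\mathbf Y_1$ by $\omega$, where
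$$s_{12}=\frac{\mathrm N_1+\mathrm N_2-2\mathrm N_{12}}{\mathrm N_1\mathrm N_2-\mathrm N_{12}^2},\qquad\omega=\frac{s_{12}-s_1}{s_2}=\Big(1-\frac{\mathrm N_{12}^2}{\mathrm N_1\mathrm N_2}\Big)\Lambda_0^2.\tag{12}$$

**Proposition 3 (A Threshold is Necessary).** *Let $0<R_1<C_{\mathsf S}$ and $R_{12}>C_{\mathsf S}-R_1$, and put $q_1=s_1A$, $q_2=s_2A$. If*
$$\omega>\frac{(q_1-q_2)^2}{q_1+q_2^2},\tag{13}$$
*then $(R_{12},0,R_1,R_2)\in\mathcal C_{\mathsf S}\setminus\mathcal R_{\mathsf{DF}}$ for some $R_2$. For independent noises, (13) is equivalent to $R_1<\frac12\log2$.*

The proof, in Appendix B, adds a weak layer of the scheme of [9] to DF. Thus the best universal threshold for independent noises lies between half a bit and two bits.

The term $\log\Lambda$ in $R^\star$ is also needed. As $\mathrm N_2\to\infty$ with $\mathrm N_1$, $\mathrm N_{12}$ and $R_1$ fixed, (13) becomes $R_1<\frac12\log(1+\Lambda_0^2)$.

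## VI. Effect of Secrecy on the Value of Cooperation

### A. Comparison to the Channel without Secrecy

Let $R_0=0$ and $C_1=\mathsf C(s_1\mathrm P)$, and drop the secrecy requirement. For $R_1=\mathsf C(s_1p)$ with $p\in[0,\mathrm P]$, DF achieves $R_2=C_1-R_1$ using the link rate
$$L(R_1)=C_{\mathsf S}-\mathsf C(s_1p)+\mathsf C(s_2p);$$
see [4], [7].

**Proposition 4 (No Threshold without Secrecy).** *Let $\mathrm N_{12}\ne\mathrm N_1$, $0\le R_1<C_1$ and $R_{12}>L(R_1)$. Without secrecy, some $R_2>C_1-R_1$ is achievable.*

*Proof:* Since $s_{12}>s_1$, forwarding a fine scalar quantization of $\mathbf Y_1$ gives Receiver 2 a rate above $C_1$ with a finite link rate. Use this scheme for a fraction $\tau$ of the time. In the remaining time use DF, with rate $R_1/(1-\tau)$ to Receiver 1. The sum-rate exceeds $C_1$, and the link rate tends to $L(R_1)$ as $\tau\to0$. ∎

This is the behavior conjectured in [7]. Theorem 1 shows that it disappears once $M_1$ is confidential and $R_1\ge R^\star$.

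### B. Example

Take independent noises with $s_1\mathrm P=1023$ and $s_2\mathrm P=3$, and measure rates in bits. Then $C_{\mathsf S}=4$. The region equals the DF region for all $R_{12}\le2$, and it is strictly larger for all $R_{12}>3.5$. At $R_1=2$, the largest $R_0+R_2$ is
$$1-\tfrac12\log_2\tfrac{68}{65}+\min\{R_{12},2\}\approx0.967+\min\{R_{12},2\}$$
for every link rate.

## VII. Proofs

### A. Proof of Lemma 1

Let $\mathbf S^+$ be a fresh $(v-u)$-look at $\mathbf X$. Then $(u\mathbf S+(v-u)\mathbf S^+)/v$ is a $v$-look whose noise is independent of $(M,V,\mathbf X,G)$, and it is a sufficient statistic for $\mathbf X$ from $(\mathbf S,\mathbf S^+)$. By (C1) and Fano's inequality,
$$H(M|G,\mathbf S,\mathbf S^+)=o(n).\tag{14}$$
With (C3), this gives
$$I_{V,G}(v)-I_{V,G}(u)=\tfrac1nI(\mathbf X;\mathbf S^+|V,G,\mathbf S)\ge\tfrac1nI(M;\mathbf S^+|V,G,\mathbf S)\ge R-o(1).$$
Write $I_{V,G}(v)=\mathsf C(vp)$. By (F2), $I_{V,G}(u)\ge\mathsf C(up)$, so $\mathsf C(vp)-\mathsf C(up)\ge R-o(1)$. The left side is strictly increasing in $p$. Hence $p\ge a_0-o(1)$, and (5) follows. ∎

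### B. Proof of Lemma 2

**Preliminaries:** Define the constants
$$j=1+ua_0,\quad k=1+va_0,\quad K=\frac kj,\quad\ell=\frac{uk}{v-u},\quad\chi=\frac{v-u}{2jk}.\tag{15}$$
Since $(K-1)\ell=K(j-1)$, they satisfy
$$K=e^{2R}\ge16\Lambda^2,\qquad k=K+(K-1)\ell,\qquad0\le j-1\le\ell,\qquad\frac uj=2\ell\chi.\tag{16}$$

Let $c=\rho\sqrt{u/s}$, so that $\beta c=\rho^2$. Regressing each noise in (3) on the other gives
$$\mathbf S=\mathbf Q+\mathbf N_S,\qquad\mathbf Q\triangleq\kappa\mathbf X+\beta\mathbf Y,\tag{17a}$$
$$\mathbf Y=(1-c)\mathbf X+c\mathbf S+\mathbf N_Y.\tag{17b}$$
Put $\Omega=(M,V,\mathbf X)$. The noise $\mathbf N_S$ has variance $\nu_S=(1-\rho^2)/u$ and is independent of $(\Omega,G,\mathbf Y,F)$. The noise $\mathbf N_Y$ has variance $\nu_Y=(1-\rho^2)/s$ and is independent of $(\Omega,G,\mathbf S)$.

**The Replica:** Draw $\Omega'=(M',V',\mathbf X')$ from the conditional law of $\Omega$ given $(\mathbf Y,G)$, conditionally independently of everything else. Exchanging $\Omega$ and $\Omega'$ preserves the law of $(\Omega,\Omega',\mathbf Y,G,F,\mathbf N_S)$. We call this property *symmetry*.

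Let $\hat{\mathbf X}=\mathbb E[\mathbf X|\mathbf Y,G]$, $\boldsymbol\xi=\mathbf X-\hat{\mathbf X}$ and $\boldsymbol\mu=\mathbb E[\mathbf X|V,G]$. Let $\boldsymbol\mu'$ be the same function as $\boldsymbol\mu$, evaluated at $(V',G)$. Any function $\mathbf A$ of $(\Omega,G,\mathbf Y,\mathbf S,F)$ satisfies $\langle\mathbf A,\mathbf X-\mathbf X'\rangle=\langle\mathbf A,\boldsymbol\xi\rangle$. Using this and symmetry, define
$$\begin{gathered}a=\|\mathbf X-\boldsymbol\mu\|^2,\qquad b=\|\boldsymbol\xi\|^2=\tfrac12\|\mathbf X-\mathbf X'\|^2,\qquad D=\tfrac12\|\boldsymbol\mu-\boldsymbol\mu'\|^2,\\ \gamma=\langle\boldsymbol\mu,\boldsymbol\xi\rangle=\langle\mathbf X,\boldsymbol\mu-\boldsymbol\mu'\rangle=\tfrac12\langle\mathbf X-\mathbf X',\boldsymbol\mu-\boldsymbol\mu'\rangle.\end{gathered}\tag{18}$$
Symmetry and the Cauchy–Schwarz inequality also give
$$\langle\mathbf Y,\boldsymbol\mu-\boldsymbol\mu'\rangle=0,\qquad\langle\boldsymbol\mu,\boldsymbol\mu-\boldsymbol\mu'\rangle=D,\qquad\gamma^2\le bD.\tag{19}$$

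Suppose that (6) fails. The numbers in (18) are bounded, so along a subsequence they converge to limits with
$$\delta\triangleq a-a_0<\Lambda^2b.\tag{20}$$
For the rest of this proof we stay on that subsequence, let the letters denote the limits, and omit additive $o(1)$ terms from normalized relations.

**Reliability Forces Alignment:** Let $\mathbf W_1,\mathbf W_2,\mathbf W_3$ be fresh noises of variances $\frac7{16s}$, $\frac1v-\frac1s$ and $\frac1u-\frac1v$. Set
$$\mathbf T_0=\tfrac34\mathbf Y+\tfrac14\mathbf X'+\mathbf W_1,\qquad\mathbf T=\mathbf T_0+\mathbf W_2,\qquad\mathbf O=\tfrac14(\mathbf X-\mathbf X')+\mathbf W_3.\tag{21}$$
By symmetry, $\mathbf Z'=\mathbf Y-\mathbf X'$ is a noise of variance $1/s$ independent of $(\Omega',G)$. Moreover,
$$\mathbf T_0=\mathbf X'+\tfrac34\mathbf Z'+\mathbf W_1,\qquad\mathbf T+\mathbf O=\mathbf X+\tfrac34\mathbf Z_Y+\mathbf W_1+\mathbf W_2+\mathbf W_3 .$$
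Therefore:

1. $(\mathbf T_0,G)$ has the law of $(\mathbf Y,G)$.
2. $\mathbf T$ is a $v$-look at $\mathbf X'$ whose noise is independent of $(\Omega',G)$.
3. $(\Omega,G,\mathbf T+\mathbf O)$ has the law of $(\Omega,G,\mathbf S)$.

By (C1) and item 2, $M'$ can be decoded from $(\mathbf T,G)$. Since $s\ge v$, $M$ can be decoded from $(\mathbf Y,G)$, so $\mathbb P(M\ne M')\to0$. Hence $H(M|\mathbf T,G)=o(n)$, and
$$\begin{aligned}\tfrac1nI(\Omega;\mathbf T|V,G)&=\tfrac1nI(\Omega;\mathbf T,\mathbf O|V,G)-\tfrac1nI(\Omega;\mathbf O|\mathbf T,V,G)\\&\overset{(a)}\ge\tfrac1nI(\mathbf X;\mathbf T+\mathbf O|V,G)+\tfrac1nI(M;\mathbf T|\mathbf T+\mathbf O,V,G)-\frac{v\ell}{16k}b\\&\overset{(b)}\ge\mathsf C(ua_0)+R-\frac{v\ell}{16k}b=\mathsf C(va_0)-\frac{v\ell}{16k}b\end{aligned}\tag{22}$$
where:

(a) uses the chain rule, and bounds the subtracted term by $\frac1n[h(\mathbf O)-h(\mathbf W_3)]\le\mathsf C\big(\frac b8\cdot\frac{uv}{v-u}\big)\le\frac{v\ell}{16k}b$;

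(b) follows from item 3, Lemma 1, (C3) and $H(M|\mathbf T,G)=o(n)$.

We next bound $h(\mathbf T|\Omega,G)$ from below. The vector
$$\mathbf B=\mathbf Z'-\tfrac34(\mathbf T_0-\mathbf X')=\tfrac7{16}\mathbf Z'-\tfrac34\mathbf W_1$$
is a noise of variance $\frac7{16s}$ independent of $(\mathbf T_0,\mathbf X',G)$. Since $\langle\mathbf B,\mathbf X-\mathbf X'\rangle=\frac7{16}b$,
$$\big\|\mathbf B-\tfrac7{32}(\mathbf X-\mathbf X')\big\|^2=\tfrac7{16s}\big(1-\tfrac7{32}sb\big).$$
Consequently,
$$\begin{aligned}\tfrac1n\big[h(\mathbf T_0|\Omega,G)-h(\mathbf Z_Y)\big]&\overset{(a)}=\tfrac1n\big[I(\Omega;\mathbf Y|G)-I(\Omega;\mathbf T_0|G)\big]\\&\overset{(b)}\ge\tfrac1nI(\Omega;\mathbf Y|\mathbf T_0,\mathbf X',G)\\&=\tfrac1n\big[h(\mathbf B)-h(\mathbf B|\Omega,\mathbf T_0,\mathbf X',G)\big]\overset{(c)}\ge\tfrac7{64}sb\end{aligned}$$
where:

(a) is by item 1;

(b) uses the Markov chain $\Omega-(\mathbf Y,G)-(\mathbf T_0,\mathbf X')$;

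(c) uses (F1) and $-\log(1-x)\ge x$.

By (F2), and because $(e^{xt}-1)/t$ is non-decreasing in $t>0$,
$$\frac{e^{2h(\mathbf T|\Omega,G)/n}}{2\pi e}\ge\frac{e^{7sb/32}-1}{s}+\frac1v\ge\frac{e^{7vb/32}}{v}.\tag{23}$$

On the other hand, item 2 and (18)–(19) give
$$\|\mathbf T-\boldsymbol\mu\|^2=\|\mathbf T-\boldsymbol\mu'\|^2+2\langle\mathbf T,\boldsymbol\mu'-\boldsymbol\mu\rangle=a+\frac1v+\frac\gamma2 .$$
Apply (F1) to $h(\mathbf T|V,G)=I(\Omega;\mathbf T|V,G)+h(\mathbf T|\Omega,G)$ and insert (22)–(23):
$$\mathsf C\big(v(a+\tfrac\gamma2)\big)\ge\mathsf C(va_0)+\frac7{64}vb-\frac{v\ell}{16k}b .$$
By concavity, the left side is at most $\mathsf C(va_0)+\frac v{2k}(\delta+\frac\gamma2)$. From (16), $k\ge\Lambda^2(16+15\ell)$. Together with (20), this yields
$$\gamma\ge\Big(\frac7{16}k-\frac\ell4\Big)b-2\delta\ge(5+6\ell)\Lambda^2b.\tag{24}$$

**Consequences of Secrecy:** Let $E$ be any collection of the above variables that contains $(G,\mathbf S)$. Suppose that $\|\mathbf X-\psi(E)\|^2=a_0/j+\Delta/j^2$ for some $\psi$ and some real $\Delta$. By (14), (F1) and concavity,
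$$\tfrac1nH(M|E)+I_{E,M}(v-u)=I_E(v-u)\le\mathsf C\Big((v-u)\Big(\frac{a_0}j+\frac\Delta{j^2}\Big)\Big)\le R+\chi\Delta.\tag{25}$$
We apply (25) three times.

First, let $E_0=(V,F,G,\mathbf S)$, $\mathbf m=\mathbb E[\mathbf X|E_0]$ and $\mathbf m_0=\big(\boldsymbol\mu+(j-1)\mathbf S\big)/j$. The estimate $\mathbf m_0$ has $\Delta=\delta$. By orthogonality, $\mathbf m$ has $\Delta=\delta-j^2\|\mathbf m-\mathbf m_0\|^2$. Thus (25) and (C3) give
$$\|\mathbf m-\mathbf m_0\|^2\le\delta/j^2.\tag{26}$$
In particular $\delta\ge0$, and so $b>0$ by (20).

Second, take $E=(V,G,\mathbf S)$ and $\psi=\mathbf m_0$. Subtracting (C3) from (25) gives
$$\tfrac1nI(M;F|E)+I_{E,M}(v-u)\le\chi\delta .$$
By (17b), given $\mathbf S$ the vector $\mathbf Y$ is equivalent to a $t_Y$-look with $t_Y=(1-c)^2/\nu_Y$. This satisfies
$$t_Y=s-u+\frac{(\sqrt u-\rho\sqrt s)^2}{1-\rho^2}\ge v-u .$$
Data processing and the concavity in (F3) now give
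$$\tfrac1nI(\mathbf X;F|V,G,\mathbf S)\le\tfrac1nI(M;F|E)+I_{E,M}(t_Y)\le\frac{t_Y}{v-u}\chi\delta=\frac{(1-c)^2\delta}{2\nu_Yjk}.\tag{27}$$

Third, take $E=(E_0,V')$ and $\psi=\big(\bar{\boldsymbol\mu}+(j-1)\mathbf S\big)/j$, where $\bar{\boldsymbol\mu}=(\boldsymbol\mu+\boldsymbol\mu')/2$. By (17a) and (18)–(19),
$$\|\mathbf X-\bar{\boldsymbol\mu}\|^2=a+\gamma-\frac D2,\qquad\langle\boldsymbol\mu',\mathbf Z_S\rangle=\beta\langle\boldsymbol\mu'-\boldsymbol\mu,\mathbf Y-\mathbf X\rangle=\beta\gamma .$$
Since $j(\mathbf X-\psi)=\mathbf X-\bar{\boldsymbol\mu}-(j-1)\mathbf Z_S$, this estimate has $\Delta=\delta+\gamma+(j-1)\beta\gamma-D/2$. Also, $H(M|E_0,V')\ge H(M|E_0)-H(V'|F,G,\mathbf S)$. Hence (25) and (C3) give
$$\tfrac1nH(V'|F,G,\mathbf S)\ge\chi\Big[\frac D2-\delta-\gamma-(j-1)\beta\gamma\Big].\tag{28}$$

**The Replica Message is Nearly Known:** We now bound the same entropy from above. Let $\mathbf S'=\mathbf S+\kappa(\mathbf X'-\mathbf X)$. By (17a), this is the image of $\mathbf S$ under the exchange, so $\|\mathbf S'\|=\|\mathbf S\|$.

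Let $p$ be the conditional density of $\mathbf S$ given $(V,F,G)$. With $|\cdot|$ the Euclidean norm, put $\Psi(z)=\log p(z)+|z|^2/(2\nu_S)$. By (17a), $\Psi$ is the logarithm of a mixture of exponentials of linear functions, and so it is convex. Its gradient at $\mathbf S$ is $\hat{\mathbf Q}/\nu_S$, where $\hat{\mathbf Q}=\mathbb E[\mathbf Q|E_0]$. We have
$$\begin{aligned}\tfrac1nH(V'|F,G,\mathbf S)&\overset{(a)}=\tfrac1n\big[I(V;\mathbf S|F,G)-I(V';\mathbf S|F,G)\big]\\&\overset{(b)}=\tfrac1n\big[h(\mathbf S'|V,F,G)-h(\mathbf S|V,F,G)\big]\\&\overset{(c)}\le\tfrac1n\mathbb E\big[\Psi(\mathbf S)-\Psi(\mathbf S')\big]\\&\overset{(d)}\le\frac1{\nu_S}\langle\hat{\mathbf Q},\mathbf S-\mathbf S'\rangle=u\Lambda_0\langle\hat{\mathbf Q},\boldsymbol\xi\rangle\end{aligned}\tag{29}$$
where:

(a) uses $H(V'|F,G)=H(V|F,G)$ and (C2);

(b) is by symmetry;

(c) bounds an entropy by the cross-entropy with respect to $p$, and uses $\|\mathbf S'\|=\|\mathbf S\|$;

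(d) is the convexity of $\Psi$.

Let $\hat{\mathbf N}=\mathbb E[\mathbf N_Y|E_0]$. By (17), $\hat{\mathbf Q}=(1-\rho^2)\mathbf m+\rho^2\mathbf S+\beta\hat{\mathbf N}$ and $\langle\mathbf S,\boldsymbol\xi\rangle=\kappa b$. Also $\langle\mathbf m_0,\boldsymbol\xi\rangle=(\gamma+(j-1)\kappa b)/j$. We use (26), $|\kappa|\le\Lambda$ and $\kappa^2+\Lambda_0\rho^2\kappa=\kappa\Lambda_0\le\Lambda^2$ to obtain
$$\Lambda_0\langle\hat{\mathbf Q},\boldsymbol\xi\rangle\le\frac{\kappa\gamma+\Lambda\sqrt{\delta b}}j+\Lambda^2b+\Lambda\big|\beta\langle\hat{\mathbf N},\boldsymbol\xi\rangle\big|.\tag{30}$$

**The Correlation Term:** The last term of (30) is zero when $\rho=0$. To treat it in general, we claim that
$$|\langle\mathbf W,\boldsymbol\xi\rangle|\le b\tag{31}$$
for every noise $\mathbf W$ of variance at most $1/s$ that is independent of $(\mathbf X,G)$. It may depend on $\mathbf Z_Y$ in any way.

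By scaling, assume that the variance is $1/s$. The function
$$\Phi(y,g)=\tfrac1s\log\mathbb E\big[e^{s\,y\cdot\mathbf X-s|\mathbf X|^2/2}\,\big|\,G=g\big]$$
is convex in $y$, and $\nabla_y\Phi(\mathbf Y,G)=\hat{\mathbf X}$. Jensen's inequality and the bound $\Phi\le|y|^2/2$ show that $\Phi(\mathbf Y,G)$ is integrable. Since $(\mathbf X+\mathbf W,G)$ has the law of $(\mathbf Y,G)$, the standard argument for optimal couplings [18] gives
$$0=\tfrac1n\mathbb E\big[\Phi(\mathbf X+\mathbf W,G)-\Phi(\mathbf Y,G)\big]\ge\langle\hat{\mathbf X},\mathbf W-\mathbf Z_Y\rangle=-\langle\boldsymbol\xi,\mathbf W\rangle-b .$$
Applying this to $-\mathbf W$ as well proves (31).

Now draw $\tilde{\mathbf N}$ from the conditional law of $\mathbf N_Y$ given $E_0$, conditionally independently of everything else. Then $\langle\hat{\mathbf N},\boldsymbol\xi\rangle=\langle\tilde{\mathbf N},\boldsymbol\xi\rangle$. Like $\mathbf N_Y$, the vector $\tilde{\mathbf N}$ is a noise of variance $\nu_Y\le1/s$ independent of $(V,G,\mathbf S)$. Hence
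$$I(\tilde{\mathbf N};\mathbf X,G)\le I(\tilde{\mathbf N};\mathbf X|V,G,\mathbf S)\le I(F;\mathbf X|V,G,\mathbf S).$$
By (F4) and (27), there is a noise $\mathbf W$ of variance $\nu_Y$, independent of $(\mathbf X,G)$, with $\|\tilde{\mathbf N}-\mathbf W\|^2\le(1-c)^2\delta/(jk)$. Thus (31) and the Cauchy–Schwarz inequality give
$$\big|\beta\langle\hat{\mathbf N},\boldsymbol\xi\rangle\big|\le|\beta|b+\frac{|\beta(1-c)|}{j\sqrt K}\sqrt{\delta b}\le2\Lambda b+\frac{\sqrt{\delta b}}{2j}.\tag{32}$$
The last step uses $|\beta|=|1-\kappa|\le2\Lambda$, $|\beta(1-c)|=|1-\rho^2-\kappa|\le2\Lambda$ and $\sqrt K\ge4\Lambda$.

Combining (29), (30), (32) and $u/j=2\ell\chi$, we get
$$\tfrac1nH(V'|F,G,\mathbf S)\le\chi\Big[2\ell\kappa\gamma+3\ell\Lambda\sqrt{\delta b}+6\ell j\Lambda^2b\Big].\tag{33}$$

**Contradiction:** Comparing (28) with (33) yields
$$\frac D2\le\delta+\big[1+(j-1)\beta+2\ell\kappa\big]\gamma+3\ell\Lambda\sqrt{\delta b}+6\ell j\Lambda^2b .$$
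The bracket equals $j+(2\ell-j+1)\kappa$, which by (16) is at most $(1+2\ell)\Lambda$.

Let $x=\gamma/(\Lambda b)$. By (24), $x\ge5+6\ell$, and by (19), $D\ge x^2\Lambda^2b$. Divide the last display by $\Lambda^2b/2$, and use (20) and $j\le1+\ell$:
$$x(x-2-4\ell)\le2+18\ell+12\ell^2 .$$
The left side is at least $(5+6\ell)(3+2\ell)=15+28\ell+12\ell^2$. This contradiction proves (6). ∎

### C. Converse Proof for Theorem 1

Consider a code sequence whose rates tend to $(R_{12},R_0,R_1,R_2)$, with vanishing error probability and leakage $o(n)$. Put $M=M_1$, $V=(M_0,M_2)$ and $F=M_{12}$. Fano's inequality and the secrecy constraint give
$$H(M|\mathbf Y_1)=o(n),\qquad H(V|F,\mathbf Y_2)=o(n),\qquad H(M|V,F,\mathbf Y_2)\ge nR_1-o(n).\tag{34}$$
The codes are in particular wiretap codes for $M$. Hence $R_1\le C_{\mathsf S}$ by [19], and $A=A(R_1)$ is defined.

**The Link Bound:** Apply Lemma 1 with $G$ constant, $(\mathbf Y,\mathbf S)=(\mathbf Y_1,\mathbf Y_2)$, $(u,v,s)=(s_2,s_1,s_1)$ and $a_0=A$. It gives $\frac1nI(\mathbf X;\mathbf Y_2|V)\ge\mathsf C(s_2A)-o(1)$. Furthermore,
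$$H(V)\le I(\mathbf X;\mathbf Y_2)-I(\mathbf X;\mathbf Y_2|V)+H(F)+o(n).$$
Therefore, for all rates,
$$R_0+R_2\le\mathsf C(s_2\mathrm P)-\mathsf C(s_2A)+R_{12}.\tag{35}$$
This is (9) when $R_1\le C_{\mathsf S}-R_{12}$.

**Reduction to Lemma 2:** Assume now that $R_1\ge R^\star$, and fix $r\in(0,s_2)$. Let $\mathbf G_r$ be $\mathbf Y_2$ plus a fresh noise of variance $1/r-\mathrm N_2$. Set
$$\begin{gathered}u=s_2-r,\qquad v=s_1-r,\qquad a_0=\frac A{1+rA},\\ \mathbf S=\frac{s_2\mathbf Y_2-r\mathbf G_r}{u},\qquad\mathbf Y=\frac{\mathbf Y_1-r\mathrm N_{12}\mathbf G_r}{1-r\mathrm N_{12}}.\end{gathered}\tag{36}$$
Here $|r\mathrm N_{12}|<1$, and $\mathsf C(va_0)-\mathsf C(ua_0)=R_1$.

The noises $\mathbf S-\mathbf X$ and $\mathbf Y-\mathbf X$ are uncorrelated with $\mathbf G_r-\mathbf X$. They are therefore jointly independent of $(M,V,\mathbf X,\mathbf G_r)$. The first has variance $1/u$, and their covariance is $\mathrm N_{12}/(1-r\mathrm N_{12})$. With $d_r=\mathrm N_1-r\mathrm N_{12}^2>0$, the remaining parameters of Section III are
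$$s=\frac{(1-r\mathrm N_{12})^2}{d_r},\qquad\kappa=\kappa_r=\frac{\mathrm N_1-\mathrm N_{12}}{d_r},\qquad1-\rho^2=\frac{d_{s_2}}{d_r}.\tag{37}$$
Thus $\kappa/(1-\rho^2)$ equals the $\Lambda_0$ of (10) for every $r$. The function $t(r)=r+s$ satisfies $t(0)=s_1$ and $t'(r)=\kappa_r^2$. In particular, $s\ge v$.

We check the three conditions with $G=\mathbf G_r$.

- (C1) holds because $\mathbf G_r$ and a fresh $v$-look combine into an $s_1$-look, which has the same joint law with $M$ as $\mathbf Y_1$.
- (C2) and (C3) follow from (34), because $(\mathbf G_r,\mathbf S)$ is equivalent to $\mathbf Y_2$ together with an independent noise.

Finally, $F$ is computed from $\mathbf Y_1$, which is a function of $(\mathbf Y,\mathbf G_r)$. So Lemma 2 applies for each $r$.

**The Sum-Rate Bound:** The pair $(\mathbf Y_1,\mathbf G_r)$ is equivalent to a $t(r)$-look at $\mathbf X$, and $t(s_2)=s_{12}$. By (F3),
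$$\tfrac1n\big[I(\mathbf X;\mathbf Y_2|V)-I(\mathbf X;\mathbf Y_2|\mathbf Y_1)\big]=\frac12\int_0^{s_2}\Big[\mathsf{mmse}(\mathbf X|V,\mathbf G_r)-\kappa_r^2\,\mathsf{mmse}(\mathbf X|\mathbf Y_1,\mathbf G_r)\Big]dr.\tag{38}$$
Since $\kappa_r^2\le\Lambda^2$, the integrand is at least $-\Lambda^2\mathrm P$. By Lemma 2 and Fatou's lemma, the limit inferior of (38) is at least
$$\frac12\int_0^{s_2}\frac{A}{1+rA}\,dr=\mathsf C(s_2A).$$
It follows that
$$\begin{aligned}n(R_0+R_1+R_2)&\overset{(a)}\le I(M,V;\mathbf Y_1,\mathbf Y_2)+o(n)\\&\overset{(b)}\le I(\mathbf X;\mathbf Y_1)+I(\mathbf X;\mathbf Y_2|\mathbf Y_1)-I(\mathbf X;\mathbf Y_2|M,V)+o(n)\\&\overset{(c)}=I(\mathbf X;\mathbf Y_1)+I(\mathbf X;\mathbf Y_2|\mathbf Y_1)-I(\mathbf X;\mathbf Y_2|V)+o(n)\\&\overset{(d)}\le n\big[\mathsf C(s_1\mathrm P)-\mathsf C(s_2A)\big]+o(n)\end{aligned}\tag{39}$$
where:

(a) follows from (34);

(b) uses the Markov chain $(M,V)-\mathbf X-(\mathbf Y_1,\mathbf Y_2)$ and the chain rule;

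(c) is because $I(M;\mathbf Y_2|V)=o(n)$, by (34);

(d) uses the power constraint and the bound on (38).

Together, (35) and (39) give (9). This proves the converse under (11′). If $R_{12}\le C_{\mathsf S}-R^\star$, every $R_1$ satisfies (11′), which proves Corollary 2. ∎

## VIII. Summary and Concluding Remarks

For the scalar Gaussian BC with a stronger cooperative receiver and nonsingular noise covariance, the restricted DF protocol of [1] was shown to be optimal whenever $R_1\ge R^\star$ or $R_1\le C_{\mathsf S}-R_{12}$. For independent noises, $R^\star$ is two bits. This determines the entire strong secrecy-capacity region for $R_{12}\le C_{\mathsf S}-R^\star$. Without secrecy, spare link rate improves on DF at every $R_1<C_1$ unless the channel is PD. Above the threshold, therefore, secrecy itself removes the benefit of forwarding undecoded information.

For non-PD noises, the region remains unknown when $C_{\mathsf S}-R_{12}<R_1<R^\star$. For large $R_{12}$, this range contains the Gaussian primitive relay problem at $R_1=0$. The best universal threshold for independent noises, which lies between half a bit and two bits, is also open.

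## Appendix A: Achievability

The scheme below combines the protocol of [1] with the forwarding step of [9]. We analyze it by the random binning method of [20].

**Lemma 3 (Inner Bound).** *Let $U_0,U_1,U_2$ be finite-valued, and let $X$ be a function of them with $\mathbb E[X^2]<\mathrm P$. Let $\Theta$ be a function of $(U_0,U_1,Y_1)$ with values in a finite set $\mathcal T$, where $R'\triangleq R_{12}-\log|\mathcal T|\ge0$. Put*
$$\begin{aligned}r_0&=\min\{I(U_0;Y_1),\,I(U_0;Y_2)+R'\},\\ r_1&=I(U_1;Y_1|U_0)-I(U_1;U_2,\Theta,Y_2|U_0),\\ r_2&=I(U_2;\Theta,Y_2|U_0).\end{aligned}$$
*Assume that each $r_i$ is positive unless $U_i$ is constant. Then all non-negative rates with $R_0\le r_0$, $R_1\le r_1$ and $R_0+R_2\le r_0+r_2$ are achievable with link rate $R_{12}$.*

*Proof:* We use two standard facts about a uniformly random bin index $J$, of rate $\tilde R$, of a finite-valued i.i.d. sequence $\mathbf U$ with memoryless side information $\mathbf E$.

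- If $\tilde R>H(U|E)$, then $\mathbf U$ can be recovered from $(J,\mathbf E)$ (Slepian–Wolf coding).
- If $\tilde R<H(U|E)$, then $J$ is close in total variation (TV) to being uniform and independent of $\mathbf E$ (privacy amplification).

In both cases, the error averaged over the binning is exponentially small in $n$.

Omit constant layers. Split $M_2$ into $(M_{20},M_{22})$ and put $M_p=(M_0,M_{20})$. By closedness, we may assume that the rates of $M_p,M_1,M_{22}$ are strictly below $r_0,r_1,r_2$.

Draw all sequences i.i.d., and bin them independently:
$$\mathbf U_0\mapsto(M_p,J_0,J_{12}),\qquad\mathbf U_1\mapsto(M_1,J_1),\qquad\mathbf U_2\mapsto(M_{22},J_2).$$
The index $J_{12}$ has rate $R'$. The rates of $J_0,J_1,J_2$ are slightly above $H(U_0)-r_0$, $H(U_1|U_0,Y_1)$ and $H(U_2|U_0,\Theta,Y_2)$, respectively.

Reveal $J=(J_0,J_1,J_2)$ to both receivers. By the first fact, Receiver 1 recovers $\mathbf U_0$ and $\mathbf U_1$, and it sends $(J_{12},\boldsymbol\Theta)$. Receiver 2 then recovers $\mathbf U_0$ and $\mathbf U_2$. By the second fact, up to exponentially small TV:

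- $(M_p,J_0)$ is uniform;
- $(M_{22},J_2)$ is uniform and independent of $\mathbf U_0$;
- $(M_1,J_1)$ is uniform and independent of $(\mathbf U_0,\mathbf U_2,\boldsymbol\Theta,\mathbf Y_2)$.

We may therefore draw the messages and $J$ uniformly, and let the encoder sample the sequences from their conditional law, at an exponentially small cost in TV. The encoder sends zero in the exponentially rare event $|\mathbf X|^2>n\mathrm P$.

By averaging, there are binnings and a value of $J$ for which the error probability is exponentially small, and $M_1$ is exponentially close in TV to being independent of $(M_{12},\mathbf Y_2)$. Since $\log|\mathcal M_1|=O(n)$, continuity of entropy gives $I(M_1;M_{12},\mathbf Y_2)\to0$. ∎

**Gaussian Evaluation:** Fix $0<A<\mathrm P$, $0\le\epsilon<\mathrm P-A$ and $y\in\mathbb R$. Let $U_0,U_2,X_1$ be independent centered Gaussians with variances $\mathrm P-A-\epsilon$, $\epsilon$ and $A$. With $c_0=\mathrm N_{12}/\mathrm N_2$, set
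$$U_1=X_1+(1-y)U_2,\qquad X=U_0+U_1+yU_2,$$
$$\Theta=Y_1-(1-c_0)(U_0+U_1)=c_0Y_2+(1-c_0)yU_2+(Z_1-c_0Z_2).\tag{40}$$
The last summand is independent of $(U_0,U_1,U_2,Y_2)$. Thus $I(U_1;\Theta|U_0,U_2,Y_2)=0$, whatever the law of the auxiliaries.

To apply Lemma 3, replace each $U_i$ by a finite quantization $\hat U_i$, shrink $\hat U_0$ slightly to meet the power constraint, and quantize $\Theta$. Conditioning on $\hat U_0$ amounts to subtracting it. The positive terms in $r_0,r_1,r_2$ are then unconditional mutual informations, which are lower semicontinuous under weak convergence. The negative term is at most
$$I(U_1;U_2)+\mathsf C\Big(s_2\,\mathbb E\big[(\hat U_1-(1-y)\hat U_2)^2\big]\Big),$$
which tends to its Gaussian value. Hence the Gaussian rates can be approached.

**Direct Part of Theorem 1:** Take $\epsilon=0$ and replace $\Theta$ by a constant. Then $r_1$ is the left side of (8), and $r_0$ is the right side of (9). The endpoints $A\in\{0,\mathrm P\}$ follow by closedness. ∎

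## Appendix B: Proof of Proposition 3

Let $\sigma_i=1/(A+\mathrm N_i)$ for $i=1,2$, and let
$$\eta=s_{12}-s_2=\frac{(1-c_0)^2}{\mathrm{Var}(Z_1-c_0Z_2)}.$$
With spare link rate, the right side of (9) is $\varphi(R_1)=\mathsf C(s_1\mathrm P)-\mathsf C(s_1A)$. Its derivative is $-\lambda$, where $\lambda=\sigma_1/(\sigma_1-\sigma_2)$.

Use (40) with a small $\epsilon>0$. Then $r_1=R_1-I(U_1;U_2|U_0,Y_1)$. By Appendix A, finite link rates suffice to approach
$$\begin{aligned}\tilde R_1&=R_1+\mathsf C(\epsilon\sigma_1)-\mathsf C\big(\epsilon[(1-y)^2/A+y^2s_1]\big),\\ \tilde R_2&=\varphi(R_1)-\mathsf C(\epsilon\sigma_1)+\mathsf C\big(\epsilon[\sigma_2+y^2\eta]\big).\end{aligned}$$
With $y_1=1/(1+q_1)$ and $\Gamma=\lambda(1+q_1)/A$,
$$\tilde R_2-\varphi(R_1)+\lambda(\tilde R_1-R_1)=\frac\epsilon2\Big[\eta y^2-\Gamma(y-y_1)^2-(\sigma_1-\sigma_2)\Big]+O(\epsilon^2).\tag{41}$$
Maximizing over $y$ shows that the bracket can be made positive exactly when
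$$\frac1\eta<\frac1\Gamma+\frac{y_1^2}{\sigma_1-\sigma_2}=\frac{A(q_1+q_2^2)}{q_1(1+q_2)(q_1-q_2)}.$$
Since $\eta A=\omega q_2+q_1-q_2$, this is (13). Thus $\mathcal C_{\mathsf S}$ contains a tuple $(\tilde R_{12},0,\tilde R_1,\tilde R_2)$ for which the left side of (41) equals some $\zeta>0$.

Use this tuple for a fraction $\tau$ of the time. In the remaining time use the DF tuple
$$\big(C_{\mathsf S}-R_1',\,0,\,R_1',\,\varphi(R_1')\big),\qquad R_1'=\frac{R_1-\tau\tilde R_1}{1-\tau}.$$
The confidential rate is $R_1$, and Receiver 2 gets $\varphi(R_1)+\tau\zeta+o(\tau)$. As $\tau\to0$, the link rate tends to $C_{\mathsf S}-R_1<R_{12}$. A small $\tau$ therefore gives a tuple in $\mathcal C_{\mathsf S}\setminus\mathcal R_{\mathsf{DF}}$.

For independent noises $\omega=1$. Then (13) reads $1+q_1<2(1+q_2)$, i.e., $R_1<\frac12\log2$. ∎
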